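# Exact Convergence Exponents for SplitSGD and Sharp Bounds for the Splitting Diagnostic

Claude

*Autonomous unpublished manuscript*

## Abstract

SplitSGD (Sordello, Dalmasso, He and Su) lowers the learning rate of stochastic gradient descent when two independent threads stop moving in a common direction. Its existing theory consists of two comparisons between the mean and the standard deviation of the test statistic, and a convergence statement whose rate was left open. We sharpen both comparisons, the first to its exact order and the second to its optimal leading constant. We then determine the rate. For smooth strongly convex problems and every initial learning rate below a problem-dependent threshold, the $m$-th moment of the error after $T$ gradient evaluations is $T^{-\min\{m/2,\kappa(m)\}+o(1)}$, where $\kappa$ is an explicit concave function. We also find the exponent along sample paths. The optimal rate holds on one side of a sharp threshold and fails by a power of $T$ on the other. The threshold disappears if the windows of the diagnostic grow along with the single thread.

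## 1 Introduction

Consider the problem of locating the minimizer $\theta^*\in\mathbb R^d$ of
$$F(\theta)=\mathbb E[f(\theta,Z)]$$
from independent copies $Z_1,Z_2,\dots$ of $Z$. With $g=\nabla_\theta f$, stochastic gradient descent (SGD) is the recursion
$$\theta_{t+1}=\theta_t-\eta\, g(\theta_t,Z_{t+1}).\tag{1}$$
At a fixed learning rate $\eta$, the iterates first approach $\theta^*$ and then fluctuate at a distance of order $\sqrt\eta$. Further progress requires a smaller $\eta$.

Sordello et al. (2024) decide when to reduce $\eta$ by running two independent threads from one point and looking at inner products $Q_i$ of their averaged gradients. They state three guarantees:

- In the transient phase, $\operatorname{sd}(Q_i)\le C_1\mathbb E[Q_i]$ with $C_1=O(1/\sqrt l)+O(\sqrt{\eta(t_1+l)})$. Here $l$ is the window length and $t_1$ is the number of preceding steps (their Theorem 2).
- At stationarity, $|\mathbb E[Q_i]|\le (C_2\eta+o(\eta))\operatorname{sd}(Q_i)$ (their Theorem 3).
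- The resulting algorithm, SplitSGD, converges (their Proposition 5). They pose its rate as an open problem.

In this paper we improve all three. Theorem 2 gains a factor $\sqrt\eta$ in the second term of $C_1$. Theorem 3 replaces the stationary expansion by an explicit inequality for all $l$ and all $\eta\le1/(2L)$, and identifies the best constant $C_2$. Our main result, Theorem 5, gives matching upper and lower convergence exponents for the unmodified algorithm. For instance,
$$\mathbb E\|\hat\theta_T-\theta^*\|^2=T^{-\min\{1,\kappa(2)\}+o(1)},\qquad \kappa(2)=\frac{\log\big(1+(e^{2\lambda\tau}-1)/p\big)}{\log(1/\gamma)} .$$
Here $\lambda$ is the least eigenvalue of $\nabla^2F(\theta^*)$, $\gamma$ is the decay factor, $\tau$ equals $\eta t_1$ up to rounding, and $p$ is the probability that the diagnostic declares stationarity on pure noise. Thus SplitSGD loses a power of $T$ when $\eta t_1$ is small. Proposition 6 removes this loss by changing one line of the algorithm.

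### 1.1 Related work

Step-size rules based on signs go back to Kesten (1958). In their analysis of that rule, Delyon and Juditsky (1993) use the fact that the frequency of sign changes is eventually set by the noise alone. The same idea underlies our constant $p$. However, SplitSGD takes only about $\log T$ decisions, so their randomness does not average out in the moments of the error.

Chee and Toulis (2018) study Pflug's diagnostic. Pesme et al. (2020) show that, on quadratics with small steps, it behaves like a fair coin. They also prove a $1/T$ rate for an oracle diagnostic that knows the problem parameters. Li and Xie (2025) bound the distance to stationarity through two coupled threads. Deterministic step decay is analyzed by Bottou et al. (2018), Ge et al. (2019) and Wang et al. (2021). We know of no earlier convergence rate for SplitSGD, upper or lower.

A curvature threshold is classical for steps $c/t$ (Chung, 1954), and iterate averaging avoids it (Polyak and Juditsky, 1992). Thresholds that depend on the order of the moment are familiar from random linear recursions (Kesten, 1973). Our pathwise lower bound adapts two known ideas: invariant cones for perturbed orbits (see Benaïm, 1999), and the principle that noise pushes a recursion off exceptional manifolds (Pemantle, 1990).

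## 2 The SplitSGD algorithm

Both procedures in this section are due to Sordello et al. (2024).

### 2.1 Diagnostic via splitting

Fix integers $w,l\ge1$ and $q\in(0,1]$. From a common point, run two copies of (1) on independent data for $w$ windows of $l$ steps each. Let $\bar g_i^{(1)}$ and $\bar g_i^{(2)}$ be the averages of the gradients that the two threads use in window $i$.

**Definition 1.** The *gradient coherence* of window $i$ is $Q_i=\langle\bar g_i^{(1)},\bar g_i^{(2)}\rangle$.

The diagnostic returns $S$ (stationary) if $\sum_{i=1}^w(1-\operatorname{sign}Q_i)/2\ge qw$, and $N$ otherwise. It also returns the midpoint of the two final iterates.

### 2.2 The algorithm

Fix $\theta_0$, $\eta>0$, $\gamma\in(0,1)$ and an integer $t_1$ with $\lfloor t_1/\gamma\rfloor>t_1$. Set
$$\eta_k=\eta\gamma^k,\qquad n_0=t_1,\qquad n_{k+1}=\lfloor n_k/\gamma\rfloor .$$
A *round at level $k$* consists of $n_k$ SGD steps followed by one diagnostic, all at rate $\eta_k$. It costs $c_k=n_k+2wl$ gradient evaluations. The next round starts from the returned midpoint, at level $k+1$ after an $S$ and at level $k$ after an $N$. SplitSGD starts at level $0$. We write $\hat\theta_T$ for the output of the last round completed within $T$ evaluations, or $\theta_0$ if there is none.

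We have $n_k\to\infty$ and $0\le\eta_kn_k-\eta_{k+1}n_{k+1}\le\eta_{k+1}$. Hence
$$\tau:=\lim_k\eta_kn_k\quad\text{satisfies}\quad 0\le\eta_kn_k-\tau\le\frac{\gamma\eta_k}{1-\gamma}.\tag{2}$$
Taking $k$ large in (2) shows that $\tau>0$, so $c_k\asymp\gamma^{-k}$. If $1/\gamma$ is an integer, then $\tau=\eta t_1$.

## 3 Theoretical Guarantees for Detection and Convergence

Write $\|X\|_m=(\mathbb E\|X\|^m)^{1/m}$, $\epsilon(\theta,Z)=g(\theta,Z)-\nabla F(\theta)$ and $\xi=g(\theta^*,Z)$.

**Assumption 3.1.** $F$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.2.** Every $f(\cdot,z)$ is convex with $L$-Lipschitz gradient, and $\mathbb E\,g(\theta,Z)=\nabla F(\theta)$.

**Assumption 3.3.** All moments of $\xi$ are finite, and its covariance $\Sigma$ is positive definite. We put $\sigma^2=\operatorname{Tr}\Sigma$.

Throughout, $\eta\le1/(2L)$. Sordello et al. require smoothness only of $F$, but they also assume a uniform bound on $\mathbb E\|g(\theta,Z)\|^2$. That bound cannot hold on all of $\mathbb R^d$ under strong convexity. We therefore use Assumption 3.2, as do Pesme et al. (2020).

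We begin with the transient phase. Let $z_0=\theta_0$ and $z_{j+1}=z_j-\eta\nabla F(z_j)$ be the noiseless path.

**Theorem 2.** *Let Assumption 3.2 hold, and start the diagnostic after $t_1$ steps. Put $n=t_1+il$ and suppose $\eta L\sqrt n\le1$. Let $v_i\neq0$ be the average of $\nabla F(z_j)$ over $n-l\le j<n$, and set*
$$G_m=\max_{j\le n}\|\epsilon(z_j,Z)\|_m,\qquad \rho_m=\frac{G_m}{\|v_i\|}\Big(\frac1{\sqrt l}+\eta L\sqrt n\Big).$$
*There are absolute constants $c,C>0$ such that $\rho_4\le c$ implies*
$$\operatorname{sd}(Q_i)\le C\rho_4\,\mathbb E[Q_i].$$
*Moreover, $\mathbb P(Q_i\le0)\le C_m\rho_m^m$ for every $m\ge2$, where $C_m$ depends only on $m$.*

The proof is in Appendix B, together with an example showing that the order of $\rho_4$ is attained. Since $v_i\to\nabla F(\theta_0)$ as $\eta\to0$, we obtain $C_1=O(1/\sqrt l)+O(\eta\sqrt{t_1+il})$. The bound stays informative when $\eta n$ is of order one, which Proposition 6 will need.

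Under Assumptions 3.1–3.3, the chain (1) converges in quadratic Wasserstein distance to a stationary law $\pi_\eta$ with finite second moment (Dieuleveut et al., 2020, Proposition 2).

**Theorem 3.** *Let Assumptions 3.1–3.3 hold, and start the diagnostic from a point with law $\pi_\eta$. For all $l$ and $i$,*
$$0\le\mathbb E[Q_i]\le\frac{\sqrt d\,(1+2\eta Ll)}{2-\eta L}\,\min\Big\{\eta Ll,\ \frac{4(1-\eta\mu)^{(i-1)l}}{\eta\mu l}\Big\}\operatorname{sd}(Q_i).$$
*The same factor bounds $\limsup_{t_1\to\infty}\mathbb E[Q_i]/\operatorname{sd}(Q_i)$ from any $\theta_0$. In particular one may take $C_2=\sqrt d\,Ll/2$, and no smaller constant is valid for all problems.*

The proof is in Appendix C. The earlier constant is $L^2G^2l/(\mu\sqrt d\,\sigma_{\min})$, where $G^2$ bounds the second moment of the gradients and $\sigma_{\min}I$ bounds the noise covariance from below. It exceeds ours by a factor of at least $2L/\mu$, and its derivation needs $l\sqrt\eta$ to be small. For $i\ge2$, our bound also decays exponentially in $l$.

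For the rate we need some local regularity. Let $Y,Y'$ be independent, each an average of $l$ independent copies of $\xi$.

**Assumption 3.4.** $F$ is $C^2$ near $\theta^*$, and $\mathbb P(\langle Y,Y'\rangle=0)=0$.

The second condition holds, for example, when $\xi$ has a density. Let $\lambda$ be the least eigenvalue of $H=\nabla^2F(\theta^*)$, and put
$$\nu=\mathbb P(\langle Y,Y'\rangle<0),\qquad p=\mathbb P\big(\mathrm{Bin}(w,\nu)\ge qw\big).$$
The variable $\langle Y,Y'\rangle$ has mean zero and positive variance, so $\nu,p\in(0,1)$.

Let $h(\theta,\eta')$ be the probability that all $Q_i$ are negative in a diagnostic started at $\theta$ with rate $\eta'\ge0$. Call $\eta\le1/(2L)$ *admissible* if
$$\inf\big\{h(\theta,\eta'):\ \|\theta-\theta^*\|^2\le8\eta\sigma^2/\mu,\ 0\le\eta'\le\eta\big\}>0 .$$

**Lemma 4.** *Under Assumptions 3.1–3.4, the probability of $S$ tends to $p$ as $(\theta,\eta')\to(\theta^*,0)$. Every sufficiently small $\eta$ is admissible. If $g(\theta,Z)$ has full support for every $\theta$, then every $\eta\le1/(2L)$ is admissible.*

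**Proof.** For fixed data, each $Q_i$ is continuous in $(\theta,\eta')$. At $(\theta^*,0)$ the $Q_i$ are independent copies of $\langle Y,Y'\rangle$, so bounded convergence gives the first claim. By Fatou's lemma $h$ is lower semicontinuous, and $h(\theta^*,0)=\nu^w>0$. This gives the second claim.

For the third, fix a unit vector $e$. With positive probability all gradients of one thread lie within $1/2$ of $e$, and all those of the other lie within $1/2$ of $-e$. Thus $h>0$ everywhere, and $h$ has a positive minimum on each compact set. ∎

Admissibility does not involve $t_1$, so it is compatible with both small and large $\tau$. Define
$$\kappa(m)=\frac{\log\big(1+(e^{m\lambda\tau}-1)/p\big)}{\log(1/\gamma)},\qquad \alpha=\kappa'(0)=\frac{\lambda\tau}{p\log(1/\gamma)} .$$

**Theorem 5.** *Let Assumptions 3.1–3.4 hold and let $\eta$ be admissible. For every $\theta_0$, the following hold as $T\to\infty$.*

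1. *For every $m>0$,*
$$\mathbb E\|\hat\theta_T-\theta^*\|^m=T^{-\min\{m/2,\kappa(m)\}+o(1)}.$$
*If $\kappa(m)>m/2$, then $\mathbb E\|\hat\theta_T-\theta^*\|^m\asymp T^{-m/2}$.*
2. *If $\alpha<1/2$, then $\|\hat\theta_T-\theta^*\|=T^{-\alpha+o(1)}$ almost surely.*
3. *If $\alpha\ge1/2$, then $\|\hat\theta_T-\theta^*\|\le T^{-1/2+o(1)}$ almost surely. If $\alpha>1/2$, then $\sqrt T\|\hat\theta_T-\theta^*\|$ is bounded in probability. For every $\alpha$,*
$$\lim_{\varepsilon\to0}\limsup_{T\to\infty}\mathbb P\big(\sqrt T\|\hat\theta_T-\theta^*\|\le\varepsilon\big)=0.\tag{3}$$

The proof is in Appendix D. To see where $\kappa$ comes from, note that near $\theta^*$ a round multiplies the flattest component of the error by about $e^{-\lambda\tau}$. A level lasts roughly a geometric number of rounds with parameter $p$. The $m$-th moment of the contraction over one level is therefore about
$$\frac{p\,e^{-m\lambda\tau}}{1-(1-p)e^{-m\lambda\tau}}=\gamma^{\kappa(m)}.\tag{4}$$
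Meanwhile the $m$-th power of the noise level shrinks by $\gamma^{m/2}$, and the cost grows by $1/\gamma$.

Our proof does not use the convergence statement of Sordello et al. Their argument takes $l^{-1/2}\sum_{j<l}g(\theta_j,Z_{j+1})$ to have a nondegenerate normal limit at fixed $\eta$. But the sum equals $(\theta_0-\theta_l)/\eta$, so the limit is zero. Lemmas 4 and 10 replace that step.

The loss of rate comes from keeping $l$ fixed while the gradient shrinks. It can be removed as follows.

**Proposition 6.** *Let Assumptions 3.1–3.3 hold and let $\lfloor l/\gamma\rfloor>l$. Modify SplitSGD so that each $S$ also replaces $l$ by $\lfloor l/\gamma\rfloor$. There is $\bar\eta>0$, depending only on the problem, $w$ and the initial $l$, such that for all $\eta\le\bar\eta$ and all $m>0$,*
$$\mathbb E\|\hat\theta_T-\theta^*\|^m=O(T^{-m/2}).$$

The proof is in Appendix E. No lower bound on $\eta t_1$ is needed, although the implied constant depends on the tuning.

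## 4 Sensitivity Analysis for SplitSGD

The function $\kappa$ is strictly concave, and $\kappa(m)/m$ decreases from $\alpha$ to $\lambda\tau/\log(1/\gamma)$. Theorem 5 therefore gives four regimes.

| Range of $2\lambda\tau$ | Behavior of the error |
|---|---|
| below $p\log(1/\gamma)$ | almost every path is polynomially slower than $T^{-1/2}$ |
| between $p\log(1/\gamma)$ and $\log(1-p+p/\gamma)$ | order $T^{-1/2}$ in probability, but the mean square is polynomially larger than $1/T$ |
| between $\log(1-p+p/\gamma)$ and $\log(1/\gamma)$ | mean square of order $1/T$, but high moments are suboptimal |
| at least $\log(1/\gamma)$ | every moment has order $T^{-m/2}$ |

For symmetric noise we have $\nu=1/2$. With $w=20$ and $\gamma=1/2$, the formulas give the following critical values of $\lambda\eta t_1$.

| $q$ | $p$ | sample paths | mean square | all moments |
|---|---|---|---|---|
| 0.4 | 0.868 | 0.301 | 0.313 | 0.347 |
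| 0.5 | 0.588 | 0.204 | 0.231 | 0.347 |
| 0.6 | 0.252 | 0.087 | 0.112 | 0.347 |

The first row corresponds to the convex defaults of Sordello et al. With those defaults and $\lambda\eta t_1=0.1$, the mean squared error decays roughly like $T^{-0.33}$. The dependence on $q$ is consistent with their experimental finding that a small $q$ hurts mainly when the initial learning rate is small.

## 5 Conclusion and Future Work

We have obtained sharp forms of both guarantees for the Splitting Diagnostic, and the convergence exponents of SplitSGD. The exponents depend on the problem and the tuning only through $\lambda\tau$, $p$ and $\gamma$.

We have not identified the $T^{o(1)}$ factors in the slow and critical regimes, and we do not treat momentum or non-convex losses. We also do not know whether admissibility can be dropped for noise without full support. For an arbitrary $\eta\le1/(2L)$, the almost sure statements of Theorem 5 still hold on the event that the rate is reduced infinitely often. To see this, restart the algorithm at an admissible level, which leaves $\tau$ unchanged.

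## Appendix A. Lemmas

From now on $\theta^*=0$. Unless stated otherwise, constants $c,C>0$ may depend on the problem, the tuning and fixed auxiliary parameters. They never depend on the current state, level, round or budget.

We use two inequalities. For $m,\varepsilon>0$ and $u,v\ge0$,
$$(u+v)^m\le(1+\varepsilon)u^m+C_{m,\varepsilon}v^m.\tag{5}$$
For $m\ge2$ and random vectors with $\mathbb E[V\mid U]=0$,
$$\|U+V\|_m^2\le\|U\|_m^2+(m-1)\|V\|_m^2.\tag{6}$$
The latter is the Ricard–Xu inequality, in the form of Huang et al. (2020, Proposition 4.3), applied to column vectors.

The first lemma is standard. Part (d) is from Needell et al. (2014).

**Lemma 7.** *Let $\Gamma(\theta)=\theta-\eta\nabla F(\theta)$.*

- (a) $\|\epsilon(\theta,z)-\epsilon(\theta',z)\|\le L\|\theta-\theta'\|$.
- (b) $(1-\eta L)\|\theta-\theta'\|\le\|\Gamma(\theta)-\Gamma(\theta')\|\le(1-\eta\mu)\|\theta-\theta'\|$.
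- (c) *The distance between two runs of (1) on the same data never increases, and its mean square contracts by a factor $1-\eta\mu$ per step.*
- (d) $\mathbb E\|\theta_{j+1}\|^2\le(1-\eta\mu)\mathbb E\|\theta_j\|^2+2\eta^2\sigma^2$.

*Parts (a) and (b) hold with $\mu=0$ under Assumption 3.2 alone.*

**Proof.** By co-coercivity, the gradient increments of $f(\cdot,z)$ and of $F$ both lie in the ball with center $L(\theta-\theta')/2$ and radius $L\|\theta-\theta'\|/2$. This gives (a). Part (b) consists of the triangle inequality and the usual contraction of gradient descent.

Co-coercivity also shows that one step lowers the squared distance by at least $\eta\langle g(\theta,z)-g(\theta',z),\theta-\theta'\rangle\ge0$. This gives (c). For (d), expand the square and use $\mathbb E\|g(\theta,Z)\|^2\le2L\langle\nabla F(\theta),\theta\rangle+2\sigma^2$. ∎

**Lemma 8.** *Let $u_j=\theta_j-z_j$ and $G_m=\max_{j\le n}\|\epsilon(z_j,Z)\|_m$. Under Assumption 3.2, for $m\ge2$ and $j\le n$,*
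$$\|u_j\|_m^2\le2m\eta^2nG_m^2\exp(2m\eta^2L^2n).$$

**Proof.** We have $u_{j+1}=\Gamma(\theta_j)-\Gamma(z_j)-\eta\epsilon(\theta_j,Z_{j+1})$. Lemma 7(a) gives $\|\epsilon(\theta_j,Z_{j+1})\|_m\le G_m+L\|u_j\|_m$. By (6) and Lemma 7(b),
$$\|u_{j+1}\|_m^2\le(1+2m\eta^2L^2)\|u_j\|_m^2+2m\eta^2G_m^2 .$$
Iterate from $u_0=0$. ∎

Let $(x_b,k_b)$ be the position and level after $b$ rounds. This is a Markov chain, and $\mathbb P_{x,k}$ denotes its law from $(x,k)$. Let $x'$ be the output of the first round, and let $I$ be the indicator that this round returns $S$. Put $p_1=p$ and $p_0=1-p$.

Let $\Phi$ be the time-$\tau$ map of the flow $\dot z=-\nabla F(z)$. It satisfies $\|\Phi(x)\|\le e^{-\mu\tau}\|x\|$. Under Assumption 3.4 it is $C^1$ near $0$, with derivative $e^{-\tau H}$ at $0$. Define $W$ by
$$x'=\Phi(x)+\sqrt{\eta_k}\,W.\tag{7}$$

**Lemma 9.** *Let Assumptions 3.1–3.3 hold. Under $\mathbb P_{x,k}$, for every $m\ge2$:*

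- (a) $\|W\|_m\le C(1+\|x\|)$.
- (b) $\|x'\|_m\le e^{-\mu\tau/m}\|x\|+C\sqrt{\eta_k}$.
- (c) *If Assumption 3.4 also holds and $(x,k)\to(0,\infty)$, then $\mathbb P_{x,k}(I=i)\to p_i$, and $W$ converges in law to a nondegenerate Gaussian vector.*

**Proof.** The point $x'$ is the midpoint of two endpoints. Each has the law of $n=n_k+wl$ SGD steps from $x$, so it suffices to prove (a) and (b) for one such run. By (2), $0\le\eta_kn-\tau\le C\eta_k$. The error bound for Euler's scheme gives $\|z_n-\Phi(x)\|\le C\eta_k\|x\|$. Lemma 8, with $G_m\le\|\xi\|_m+L\|x\|$, now proves (a).

For (b), compare with the run from $0$ on the same data. That run has $L^m$ norm $O(\sqrt{\eta_k})$ by Lemma 8. By Lemma 7(c), the $m$-th moment of the distance between the runs is at most $\|x\|^{m-2}e^{-\mu\tau}\|x\|^2$.

For (c), Lemma 8 gives $\max_{j\le n}\|\theta_j\|_2\to0$, so Lemma 4 proves the claim about $I$. The diagnostic moves the iterate by $O(\eta_k)$ in $L^2$. Hence $W-u_{n_k}/\sqrt{\eta_k}\to0$ in probability. With $\xi_j=g(0,Z_j)$, write
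$$u_{j+1}=(\mathrm{Id}-\eta_kH)u_j-\eta_k(\xi_{j+1}+r_j+\zeta_{j+1}),$$
where $r_j=\nabla F(\theta_j)-\nabla F(z_j)-Hu_j$ and $\zeta_{j+1}=\epsilon(\theta_j,Z_{j+1})-\xi_{j+1}$.

The ratio $\|r_j\|/\|u_j\|$ is at most $2L$, and it tends to zero as $\theta_j,z_j\to0$. By Cauchy–Schwarz, $\max_j\mathbb E\|r_j\|=o(\sqrt{\eta_k})$. The $\zeta_j$ are martingale differences with $\max_j\|\zeta_j\|_2\to0$. Since $n_k=O(1/\eta_k)$, both error terms contribute $o(\sqrt{\eta_k})$ to $u_{n_k}$ in $L^1$. By Lindeberg's theorem, the remaining sum divided by $\sqrt{\eta_k}$ converges to $N\big(0,\int_0^\tau e^{-sH}\Sigma e^{-sH}ds\big)$. ∎

Let $N_k$ be the number of rounds at level $k$, and let $X_k$ be the position on entering that level. Put $\omega_k=2\eta_k\sigma^2/\mu$.

**Lemma 10.** *Let Assumptions 3.1–3.3 hold.*

- (a) *Let $\omega\ge\omega_k$. Suppose a diagnostic at level $k$ returns $S$ with probability at least $h_0>0$ from every $\theta$ with $\|\theta\|^2\le4\omega$. Then*
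$$\mathbb P_{x,k}(N_k>j)\le(1+\|x\|^2/\omega)\beta^j,$$
*where $\beta<1$ depends only on $h_0$ and $\mu\tau$.*
- (b) *If $\eta$ is admissible, then $\mathbb E_{x,k'}N_k^r\le C_r(1+\|x\|^2)$ for all $k\ge k'$ and $r\ge1$.*

**Proof.** (a) By Lemma 7(d), the mean square after $j$ steps is at most $\omega+(1-\eta_k\mu)^j(\|x\|^2-\omega)$. Taking the midpoint preserves this bound. Let $V(x)=\|x\|^2+8\omega/h_0$.

If $\|x\|^2\le2\omega$, Markov's inequality gives $\mathbb P(I=1)\ge h_0/2$. Therefore
$$\mathbb E[V(x');I=0]\le2\omega+(1-h_0/2)\,8\omega/h_0\le(1-h_0/4)V(x).$$
If $\|x\|^2>2\omega$, then $\mathbb EV(x')\le V(x)-\frac12(1-e^{-\mu\tau})\|x\|^2$, and $\|x\|^2\ge V(x)/(1+4/h_0)$. In both cases $\mathbb E[V(x');I=0]\le\beta V(x)$. Iterate and use $V\ge8\omega/h_0$.

(b) Part (a) applies at every level with $\omega=\omega_0$. This gives $\mathbb E_{x,k}N_k^r\le C_r(1+\|x\|^2)$. Until the level changes, $\|x_b\|^2-b\omega_k$ is a supermartingale. Optional stopping and Fatou's lemma yield
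$$1+\mathbb E_{x,k}\|X_{k+1}\|^2\le1+\|x\|^2+\omega_k\mathbb E_{x,k}N_k\le(1+C\eta_k)(1+\|x\|^2).$$
Since $\prod_k(1+C\eta_k)<\infty$, the strong Markov property finishes the proof. ∎

The last lemma describes an invariant cone around the flattest directions. Let $\Pi$ be the orthogonal projection onto the $\lambda$-eigenspace of $H$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Put $\Lambda=e^{-\lambda\tau}$ and $\Lambda_2=\|e^{-\tau H}\Pi^\perp\|<\Lambda$. Define
$$\psi(x)=\big(\|\Pi x\|-\|\Pi^\perp x\|\big)_+ .$$
This function is $2$-Lipschitz, and $\psi(x)\le\|x\|$.

**Lemma 11.** *Let Assumptions 3.1–3.4 hold and let $\Lambda'\in(\Lambda_2,\Lambda)$. For all $x,y$ close enough to $0$, we have $\psi(\Phi(x)-\Phi(y))\ge\Lambda'\psi(x-y)$.*

**Proof.** Let $u=x-y$. We may assume $\psi(u)>0$, so that $\|u\|\le2\|\Pi u\|$. Near $0$ we have $\Phi(x)-\Phi(y)=e^{-\tau H}u+r$ with $\|r\|\le(\Lambda-\Lambda')\|u\|/4$. Hence
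$$\psi(\Phi(x)-\Phi(y))\ge\Lambda\|\Pi u\|-\Lambda_2\|\Pi^\perp u\|-2\|r\|\ge\Lambda'\psi(u).\qquad∎$$

## Appendix B. Proof of Theorem 2

For either thread, write
$$\Delta:=\bar g_i-v_i=\frac1l\sum_{j=n-l}^{n-1}\epsilon(\theta_j,Z_{j+1})+\frac1l\sum_{j=n-l}^{n-1}\big(\nabla F(\theta_j)-\nabla F(z_j)\big).$$
Lemma 8 gives $L\|u_j\|_m\le C_m\eta L\sqrt n\,G_m$. This bounds the second average, and it shows that $\|\epsilon(\theta_j,Z_{j+1})\|_m\le C_mG_m$. By (6), the first average has $L^m$ norm at most $C_mG_m/\sqrt l$. Thus
$$\|\Delta\|_m\le C_m\rho_m\|v_i\|.$$

If $\|\Delta\|<\|v_i\|/\sqrt2$ in both threads, then both averaged gradients make an angle smaller than $\pi/4$ with $v_i$, and $Q_i>0$. Markov's inequality gives the probability bound.

Let $r=\|\Delta\|_4/\|v_i\|$, and choose $c$ so that $\rho_4\le c$ implies $r\le1/4$. We have
$$Q_i-\|v_i\|^2=\langle v_i,\Delta^{(1)}+\Delta^{(2)}\rangle+\langle\Delta^{(1)},\Delta^{(2)}\rangle,\tag{8}$$
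so $\operatorname{sd}(Q_i)\le(2r+r^2)\|v_i\|^2$. Given $\theta_{t_1}$, the threads are independent and identically distributed. Hence
$$\mathbb EQ_i=\mathbb E\big\|\mathbb E[\bar g_i\mid\theta_{t_1}]\big\|^2\ge\|\mathbb E\bar g_i\|^2\ge(1-r)^2\|v_i\|^2 .$$
Therefore $\operatorname{sd}(Q_i)\le4r\,\mathbb EQ_i$. ∎

For $m=4$, the proof also works under the assumptions of Theorem 2 of Sordello et al. Their moment bound gives $\|\epsilon\|_4\le2G$ directly, so Lemma 7(a) is not needed and $2G$ replaces $G_4$.

*Sharpness.* Take
$$f(\theta,Z)=\tfrac L2\|\theta\|^2+\langle Z,\theta\rangle,\qquad Z\sim N(0,\mathrm{Id}),\tag{9}$$
with $d=i=1$ and $\eta Ln\le1$. Then $\Delta^{(1)},\Delta^{(2)}$ are centered, jointly Gaussian and nonnegatively correlated. Their variance is of order $1/l+\eta^2L^2t_1\asymp1/l+\eta^2L^2n$. The two terms on the right of (8) are uncorrelated. Hence $\operatorname{sd}(Q_1)\asymp\rho_4\mathbb EQ_1$ whenever $\rho_4\le c$.

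## Appendix C. Proof of Theorem 3

Count time from the start of the diagnostic, so that each thread is a stationary chain. Let $s^2=\mathbb E\|\epsilon(\theta_0,Z_1)\|^2$. For a random vector $X$ with an independent copy $X'$, put $\operatorname{Var}X=\frac12\mathbb E\|X-X'\|^2$. We bound the mean and the standard deviation of $Q_i$ by multiples of the same quantity $s^2$, which then cancels.

*The mean.* Conditional independence gives $\mathbb EQ_i=\mathbb E\|\mathbb E[\bar g_i\mid\theta_0]\|^2\ge0$. By Jensen's inequality, this is at most $A:=\mathbb E\|\nabla F(\theta_0)\|^2$. Smoothness and stationarity give
$$0=\mathbb E[F(\theta_1)-F(\theta_0)]\le-\eta A+\tfrac12L\eta^2(A+s^2).$$
Hence
$$\mathbb EQ_i\le\frac{\eta Ls^2}{2-\eta L}.\tag{10}$$

For a second bound, let $M_j(\theta)=\mathbb E[\theta_j\mid\theta_0=\theta]$. Then
$$\eta l\,\mathbb E[\bar g_i\mid\theta_0]=M_{(i-1)l}(\theta_0)-M_{il}(\theta_0).$$
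The two terms on the right have the same mean, and Lemma 7(c) gives $\operatorname{Var}M_j(\theta_0)\le(1-\eta\mu)^j\operatorname{Var}\theta_0$. By stationarity and Lemma 7(b), $\operatorname{Var}\theta_0\le(1-\eta\mu)^2\operatorname{Var}\theta_0+\eta^2s^2$. Thus $\operatorname{Var}\theta_0\le\eta s^2/(\mu(2-\eta L))$, and
$$\mathbb EQ_i\le\frac{4(1-\eta\mu)^{(i-1)l}s^2}{\eta\mu l^2(2-\eta L)}.\tag{11}$$

*The standard deviation.* Let $V_j=\mathbb E\operatorname{Var}(\theta_j\mid\theta_0)$. The lower bound in Lemma 7(b) gives $V_{j+1}\ge(1-\eta L)^2V_j+\eta^2s^2$. We have $\sum_{j<l}(1-y)^j\ge l/(1+ly)$ for $y\in[0,1]$, so
$$V_l\ge\frac{\eta^2s^2l}{1+2\eta Ll}.$$
Let $v$ and $K$ be the mean and covariance of $\bar g_i$ given $\theta_0$. Conditioning further on the thread up to time $(i-1)l$ shows that $\mathbb E\operatorname{Tr}K\ge V_l/(\eta l)^2$. Also,
$$\operatorname{Var}(Q_i\mid\theta_0)=\operatorname{Tr}(K^2)+2v^\top Kv\ge(\operatorname{Tr}K)^2/d .$$
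The law of total variance and Jensen's inequality give
$$\operatorname{sd}(Q_i)\ge\frac{s^2}{\sqrt d\,l(1+2\eta Ll)} .$$
Together with (10) and (11), this proves the inequality.

As $t_1\to\infty$, the coupling of Lemma 7(c) makes the averaged gradients approach their stationary versions in $L^2$. So $Q_i$ converges in law and its expectation converges. By Fatou's lemma, the lower limit of its standard deviation is at least the stationary value. This proves the second claim.

*Sharpness.* In example (9), $\pi_\eta=N\big(0,\frac{\eta}{L(2-\eta L)}\mathrm{Id}\big)$ and $\mathbb E[\bar g_i\mid\theta_0]=(1+O(\eta))L\theta_0$. As $\eta\to0$, we get $\mathbb EQ_i\sim dL\eta/2$ and $\operatorname{sd}(Q_i)\to\sqrt d/l$. Their ratio is asymptotic to $\sqrt d\,Ll\eta/2$. ∎

## Appendix D. Proof of Theorem 5

For $\varphi\ge0$, define
$$\mathcal A_k(\varphi)=\mathbb E\sum_{b\ge0}\varphi(x_b)\mathbf 1\{k_b=k\},\qquad P_k^i\varphi(x)=\mathbb E_{x,k}[\varphi(x');I=i].$$
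A state at level $k$ follows either an $N$ at level $k$ or an $S$ at level $k-1$. So, for $k$ above the starting level,
$$\mathcal A_k(\varphi)=\mathcal A_k(P_k^0\varphi)+\mathcal A_{k-1}(P_{k-1}^1\varphi).\tag{12}$$

By Lemma 10, $\mathcal A_k(1)=\mathbb EN_k\le C$. Put $a_k(m)=\mathcal A_k(\|\cdot\|^m)$. Lemma 9(b) gives $\sup_b\mathbb E\|x_b\|^{2m}<\infty$, so by Cauchy–Schwarz
$$a_k(m)\le C\sum_b\mathbb P(N_0+\dots+N_k>b)^{1/2}<\infty.\tag{13}$$

Let $B_T$ be the number of rounds completed within budget $T$. Put $K_T=k_{B_T}$ and $D_k=\sum_{j\le k}N_jc_j$. Then $K_T\le k$ if and only if $D_k>T$. Lemma 10 gives $\|D_k\|_r\le C_r\gamma^{-k}$, and therefore
$$\mathbb P(K_T\le k)=\mathbb P(D_k>T)\le C_r(T\gamma^k)^{-r}\qquad\text{for every }r\ge1.\tag{14}$$

### Step 1: moments by level

We claim that
$$a_k(m)\le C\gamma^{ks}\qquad\text{whenever }0<s<\kappa(m)\text{ and }s\le m/2.\tag{15}$$

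We first control excursions away from $0$ with a higher moment. Choose $M>\max\{m,2\}$ so large that $\varrho=e^{-\mu\tau M/2}$ satisfies $\varrho/(1-\varrho)<\gamma^{m/2}$. By (5), (7) and Lemma 9(a), for all large $k$ and all $x$,
$$\mathbb E_{x,k}\|x'\|^M\le\varrho\|x\|^M+C\eta_k^{M/2}.$$
Then (12) gives $a_k(M)\le\varrho\,(a_k(M)+a_{k-1}(M))+C\gamma^{kM/2}$. Hence $a_k(M)\le C\gamma^{km/2}$.

Now fix $\varepsilon>0$. For all large $k$, all $x$ and $i\in\{0,1\}$,
$$\mathbb E_{x,k}[\|x'\|^m;I=i]\le(p_i\Lambda^m+\varepsilon)\|x\|^m+C\|x\|^M+C\eta_k^{m/2}.$$
In a small ball around $0$, this follows from (5), Lemma 9(a,c) and $\|\Phi(x)\|\le(\Lambda+o(1))\|x\|$. Outside the ball, the left side is at most $C\|x\|^M$. Substituting in (12) gives
$$a_k(m)\le\frac{p\Lambda^m+\varepsilon}{1-(1-p)\Lambda^m-\varepsilon}\,a_{k-1}(m)+C\gamma^{km/2}.$$
By (4), the fraction is smaller than $\gamma^s$ for small $\varepsilon$. This proves (15).

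### Step 2: upper bounds

Let $s$ be as in (15). Take $m'>m$ so close to $m$ that $sm'/m<\kappa(m')$. Hölder's inequality, (14) and (15) give
$$\mathbb E\|\hat\theta_T\|^m\le\sum_ka_k(m')^{m/m'}\,\mathbb P(K_T=k)^{1-m/m'}\le C\sum_k\gamma^{ks}\min\{1,(T\gamma^k)^{-s-1}\}\le CT^{-s}.\tag{16}$$
This proves the upper bounds in part 1. If $\alpha>1/2$, then $\kappa(m)>m/2$ for small $m$, so $\sqrt T\|\hat\theta_T\|$ is bounded in probability.

For $s<\min\{\kappa(m),m/2\}$, (15) also gives $\mathbb E\sum_b\gamma^{-sk_b}\|x_b\|^m<\infty$. Hence $\|x_b\|=O(\gamma^{sk_b/m})$ almost surely. In particular $(x_b,k_b)\to(0,\infty)$.

By Borel–Cantelli, $c_k\le D_k\le k\gamma^{-k}$ for all large $k$. Lemma 9(c) and the strong law for bounded martingale differences give $k_b/b\to p$. Consequently, almost surely,
$$K_T\sim\frac{\log T}{\log(1/\gamma)},\qquad B_T\sim\frac{\log T}{p\log(1/\gamma)}.\tag{17}$$
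Letting $m\downarrow0$ along a sequence, we get $\|\hat\theta_T\|\le T^{-\min\{\alpha,1/2\}+o(1)}$ almost surely.

### Step 3: the noise floor

We prove (3). In this step the constants do not depend on $\varepsilon$ or $J$.

Fix $J>1$ and let $\mathcal K=\{k:T/J\le c_k\le T\}$. This set has at most $C(1+\log J)$ elements, and they tend to infinity with $T$. By (14), for large $T$ the last completed round is at a level in $\mathcal K$ with probability at least $1-C/J$. For $k\in\mathcal K$ we have $T^{-1/2}\le C\sqrt{\eta_k}$.

By Lemma 9(c), the distribution function of the first coordinate of $W$ converges uniformly to a nondegenerate normal one. So for each $\varepsilon$ there is $\delta>0$ such that
$$\mathbb P_{x,k}(\|x'\|\le\varepsilon/\sqrt T)\le C\varepsilon\qquad\text{for }\|x\|\le\delta,\ k\in\mathcal K\text{ and large }T.$$
A union bound over the rounds at these levels gives
$$\mathbb P(\sqrt T\|\hat\theta_T\|\le\varepsilon)\le\frac CJ+\sum_{k\in\mathcal K}\big(C\varepsilon\,\mathbb EN_k+\delta^{-2}a_k(2)\big).$$
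Let $T\to\infty$, then $\varepsilon\to0$, then $J\to\infty$. This proves (3) and completes part 3. It also gives $\mathbb E\|\hat\theta_T\|^m\ge cT^{-m/2}$ for large $T$, which completes part 1 when $\kappa(m)\ge m/2$.

### Step 4: the moment lower bound when $\kappa(m)<m/2$

Fix $s\in(\kappa(m),m/2)$. By (4), we can choose $\Lambda'\in(\Lambda_2,\Lambda)$ and $0<\varepsilon<\min\{p_0,p_1\}$ so that the numbers $\beta_i=(p_i-\varepsilon)\Lambda'^m/(1+\varepsilon)$ satisfy $\beta_1/(1-\beta_0)\ge\gamma^s$.

Call a round *tame* if $\|W\|\le R$. By Lemmas 9 and 11, there are $R$, $\delta\le1$ and $k_*$ such that the following holds for $\|x\|\le\delta$ and $k\ge k_*$. The round is tame with $I=i$ with probability at least $p_i-\varepsilon$, and a tame round satisfies
$$\|x'\|\le e^{-\mu\tau}\|x\|+R\sqrt{\eta_k}\le\delta,\qquad\psi(x')\ge\Lambda'\psi(x)-2R\sqrt{\eta_k}.\tag{18}$$
Let $\varphi(x)=\psi(x)^m\mathbf 1\{\|x\|\le\delta\}$. By (5) and (18), $P_k^i\varphi\ge\beta_i\varphi-C\eta_k^{m/2}$ everywhere, for $k\ge k_*$.

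*Growth from a good state.* Start the chain at $(x,k')$ with $\|x\|\le\delta$ and $k'\ge k_*$. By (12) and Lemma 10(b),
$$\mathcal A_k(\varphi)\ge\gamma^s\mathcal A_{k-1}(\varphi)-C\gamma^{km/2}\qquad(k>k'),$$
where $C$ does not depend on the start. Since $s<m/2$, iteration yields
$$\mathcal A_k(\varphi)\ge\gamma^{(k-k')s}\big(\varphi(x)-C'\eta_{k'}^{m/2}\big).$$
Call $(x,k')$ *good* if, in addition, $\psi(x)\ge R'\sqrt{\eta_{k'}}$, where $R'=(C'+1)^{1/m}$. From a good state, the bracket is at least $\eta_{k'}^{m/2}$.

*A good state is reached with positive probability.* Fix a large level $k$. Since $a_k(2)\to0$, we have $\|X_k\|\le\delta$ with positive probability. By (18), finitely many tame rounds with $I=0$ then lead to $\|x\|\le R_1\sqrt{\eta_k}$, where $R_1=1+R/(1-e^{-\mu\tau})$.

Let $e$ be a unit vector in the range of $\Pi$. By Lemma 9(c), if $k$ is large enough, the next $W$ lies within distance $1$ of $(R'+2R_1+2)e$ with positive probability. The resulting state is good. Hence the original chain satisfies
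$$\mathcal A_k(\varphi)\ge c\gamma^{ks}\qquad\text{for all large }k.\tag{19}$$

*Passing to a fixed budget.* Fix a small $\zeta>0$, and choose $k$ with $\gamma^{-k}\asymp T^{1-\zeta}$. Let $J\ge1$ be minimal with $c_{k+J}>T$. Then $J\le\zeta\log T/\log(1/\gamma)+C$.

Let $E_b$ be the event that:

- $k_b=k$ and $\|x_b\|\le\delta$;
- the first $b$ rounds cost at most $T$;
- the next $J$ rounds are tame and return $S$.

These events are disjoint, since on $E_b$ round $b+1$ is the last one at level $k$. On $E_b$ we have $b\le B_T\le b+J$, so (18) gives
$$\|\hat\theta_T\|\ge\Lambda'^J\psi(x_b)-\frac{2R\sqrt{\eta_k}}{1-\Lambda'} .$$
If $k_b=k$ and the first $b$ rounds cost more than $T$, then $D_k>T$. Using $\varphi\le1$ and (5), and summing over $b$, we obtain
$$\mathbb E\|\hat\theta_T\|^m\ge(p-\varepsilon)^J\Big[\tfrac12\Lambda'^{mJ}\big(\mathcal A_k(\varphi)-\mathbb E[N_k;D_k>T]\big)-C\eta_k^{m/2}\Big].$$

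By (14) and Cauchy–Schwarz, $\mathbb E[N_k;D_k>T]$ decays faster than every power of $T$. By (19), $\mathcal A_k(\varphi)\ge cT^{-s}$. Both $(p-\varepsilon)^J$ and $\Lambda'^{mJ}$ are at least $cT^{-C''\zeta}$, where $C''$ does not depend on $\zeta$. Finally, $\eta_k^{m/2}=O(T^{-(1-\zeta)m/2})$.

If $\zeta$ is so small that $s+C''\zeta<(1-\zeta)m/2$, it follows that $\mathbb E\|\hat\theta_T\|^m\ge cT^{-s-2C''\zeta}$ for large $T$. Let $\zeta\downarrow0$ and then $s\downarrow\kappa(m)$. This completes part 1.

### Step 5: the pathwise lower bound when $\alpha<1/2$

The hypothesis means that $\gamma^{p/2}<\Lambda$. Fix $\chi$ and $\Lambda'$ with
$$\max\{\gamma^{p/2},\Lambda_2\}<\chi<\Lambda'<\Lambda ,$$
and let $e_b=x_{b+1}-\Phi(x_b)$. We will use the elementary implication
$$y_{j+1}\ge\Lambda'y_j-A\chi^j\ \text{ for all }j\ge0\quad\Longrightarrow\quad y_j\ge\Lambda'^j\Big(y_0-\frac A{\Lambda'-\chi}\Big),\tag{20}$$
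valid for $A\ge0$.

*The perturbations decay like $\chi^b$.* Comparing derivatives at $m=0$, we can choose $m\in(0,1]$ and $\chi_1<\chi$ with $1-p+p\gamma^{m/2}<\chi_1^m$. Choose $\delta$ so small that Lemma 11 applies in the ball of radius $\delta$, and $\mathbb E_{x,k}\gamma^{mI/2}\le\chi_1^m$ in that ball for large $k$.

Let $\varsigma$ be the first $b$ with $\|x_b\|>\delta$. Induction and Lemma 9(a) give
$$\mathbb E_{x,k}[\|e_b\|^m;b<\varsigma]\le C\,\mathbb E_{x,k}[\eta_{k_b}^{m/2};b<\varsigma]\le C\eta_k^{m/2}\chi_1^{mb}.$$
Apply Markov's inequality to $\sum_{b<\varsigma}\chi^{-mb}\|e_b\|^m$. For some constant $R$, with probability at least $1/2$,
$$\|e_b\|\le R\sqrt{\eta_k}\,\chi^b\qquad\text{for all }b<\varsigma.\tag{21}$$
If $\|x\|\le\delta/2$ and $k$ is large, (21) forces $\varsigma=\infty$, because $\|x_{b+1}\|\le\|x_b\|+\|e_b\|$.

*Two independent runs separate.* Run two independent copies $x_b,\tilde x_b$ of the algorithm from $(x,k)$, with $x$ near $0$ and $k$ large. By Lemma 9(c), there is $c_*>0$, independent of $(x,k)$, such that with probability at least $c_*$,
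$$\|x_1\|,\|\tilde x_1\|\le\delta/2,\qquad\psi(x_1-\tilde x_1)\ge\Big(1+\frac{4R}{\Lambda'-\chi}\Big)\sqrt{\eta_k}.$$
Given this, both copies satisfy (21), with time counted from round $1$, with probability at least $1/4$.

The two copies may visit different levels, but $\Phi$ does not depend on the level. So Lemma 11 and (20), with $A=4R\sqrt{\eta_k}$, give $\psi(x_{1+j}-\tilde x_{1+j})\ge\sqrt{\eta_k}\,\Lambda'^j$ for all $j$. At least one copy then belongs to
$$\mathcal E=\{\limsup_b\|x_b\|^{1/b}\ge\Lambda'\}.$$
Hence $\mathbb P_{x,k}(\mathcal E)\ge c_*/8$.

The events $\mathcal E$ and $\mathcal E'=\{\|e_b\|=O(\chi^b)\}$ are shift-invariant. Their probabilities are bounded below near $(0,\infty)$, and the chain converges to $(0,\infty)$ almost surely. By Lévy's zero–one law, both events have probability one.

*From the upper limit to the lower limit.* Fix a path in $\mathcal E\cap\mathcal E'$ with $x_b\to0$, and let $A$ satisfy $2\|e_b\|\le A\chi^b$ for all $b$. Suppose that $\psi(x_b)\le A\chi^b/(\Lambda'-\chi)$ for all large $b$. Then $\|\Pi x_b\|\le\|\Pi^\perp x_b\|+O(\chi^b)$, and so
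$$\|\Pi^\perp x_{b+1}\|\le(\Lambda_2+o(1))\|\Pi^\perp x_b\|+O(\chi^b).$$
This implies $\|x_b\|=O(\chi^b)$, contradicting $\mathcal E$.

Thus $\psi(x_b)>A\chi^b/(\Lambda'-\chi)$ for arbitrarily large $b$. Applying Lemma 11 and (20) from such a time gives $\liminf_b\|x_b\|^{1/b}\ge\Lambda'$. Let $\Lambda'\uparrow\Lambda$ along a sequence and use (17). We obtain $\|\hat\theta_T\|\ge T^{-\alpha-o(1)}$ almost surely. With Step 2, this proves part 2. ∎

## Appendix E. Proof of Proposition 6

Let $l_k$ be the window length at level $k$. As in (2), $\eta_kl_k$ decreases to a limit $\tau'>0$, with error $O(\eta_k)$. Redefine $\tau=\lim_k\eta_k(n_k+wl_k)$ and $c_k=n_k+2wl_k$. Lemmas 9(a,b) and 10(a) hold with the same proofs. It suffices to treat $m\ge2$.

*Detection at the noise floor.* Start a diagnostic at level $k$ from $\|\theta\|^2\le4\omega_k$. By Lemma 7(d), all its iterates have mean square at most $4\omega_k$. So $\sqrt{l_k}\,\bar g_i$ differs from the corresponding normalized noise sum $U_i=l_k^{-1/2}\sum\xi_j$ by at most $2L\sqrt{l_k\omega_k}\le2L\sqrt{l\omega_0}$ in $L^2$. Therefore
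$$\mathbb E\big|l_kQ_i-\langle U_i^{(1)},U_i^{(2)}\rangle\big|\le C\sqrt\eta,$$
where $C$ depends only on the problem and the initial $l$.

The variable $\langle U_i^{(1)},U_i^{(2)}\rangle$ is centered and nondegenerate for every window length, and so is its limit in law as the length grows. Hence there is $c_*>0$ with $\mathbb P(\langle U_i^{(1)},U_i^{(2)}\rangle<-c_*)\ge c_*$ for all lengths. These variables are independent across windows. So all $Q_i$ are negative with probability at least $c_*^w-Cw\sqrt\eta/c_*$, which is at least $c_*^w/2$ for $\eta\le\bar\eta$. Lemma 10(a), with $\omega=\omega_k$, gives
$$\mathbb P_{x,k}(N_k>j)\le(1+\|x\|^2/\omega_k)\beta^j.\tag{22}$$

*Few false detections above the noise floor.* During a round started at $x\neq0$, Lemma 7(b) gives $\|z_j\|\ge c\|x\|$ and $\|z_j-z_{j+l_k}\|\ge(1-e^{-\mu\tau'})\|z_j\|$. Thus $\|v_i\|\ge c\|x\|$ in Theorem 2. An outcome $S$ requires some $Q_i\le0$, so that theorem yields
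$$\|x\|^m\,\mathbb P_{x,k}(I=1)\le C\eta_k^{m/2}(1+\|x\|^m).$$
The condition $\eta_kL\sqrt n\le1$ of Theorem 2 can fail at only finitely many levels, and these are absorbed in $C$. By (7) and Lemma 9(a),
$$\mathbb E_{x,k}[\|x'\|^m;I=1]\le C\eta_k^{m/2}(1+\|x\|^m).\tag{23}$$

*The recursion.* Let $y_k(m)=\eta_k^{-m/2}\mathbb E\|X_k\|^m$. All quantities below are finite, by induction on $k$ using (22), (13) and (23).

We have $a_k(m)=\mathbb E\|X_k\|^m+\mathcal A_k(P_k^0\|\cdot\|^m)$. By Lemma 9(b) and (5), $P^0_k\|\cdot\|^m\le\varrho\|\cdot\|^m+C\eta_k^{m/2}$ for some $\varrho<1$. Hence
$$a_k(m)\le C\eta_k^{m/2}\big(y_k(m)+\mathbb EN_k\big).\tag{24}$$
Also $\mathbb E\|X_{k+1}\|^m=\mathcal A_k(P_k^1\|\cdot\|^m)$. So (23) and (24) give
$$y_{k+1}(m)\le C\big(\mathbb EN_k+\eta_k^{m/2}y_k(m)\big).\tag{25}$$

By (22) and Jensen's inequality, $\mathbb EN_k\le C(1+\log(1+y_k(2)))$. With $m=2$, (25) then shows that $y_k(2)$ is bounded. By (22), every moment of $N_k$ is bounded in $k$, so (14) holds. Now (25) and (24) give $a_k(m)\le C\gamma^{km/2}$ for all $m\ge2$. The computation (16), with $s=m/2$, finishes the proof. ∎
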